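# Every Horn-ALCHI Atomic Query Is Rewritable into GQL with Lists and Ordered Names

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known rewritings of ontology-mediated queries into the graph query language GQL target fragments with NL data complexity, and therefore restrict the ontology. We study the deterministic part of GQL as formalised by Francis et al., which has list-valued variables and subqueries, under the usual typing restrictions. Provided that names of individuals can be compared by a linear order, we show that every Horn-ALCHI atomic query has a GQL rewriting, including the P-complete ones. Under the same proviso, the generic Boolean queries that GQL expresses on connected data are exactly those in the polynomial hierarchy. Order comparisons cannot be dropped: we exhibit an EL query that has no rewriting without them, even on trees. These results concern expressibility, and our rewritings take exponential time if evaluated naively.

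## 1 Introduction

An ontology allows a query to return facts that follow from the data without being stored in it. Query rewriting compiles the ontology into the query, so that an ordinary database system can find these answers. The standardisation of GQL has made graph databases a natural target for this technique. Carral, Gruson and Manière [5] give a sufficient condition for rewriting an atomic query over a Horn-ALCHI ontology into GQL, and ask for a characterisation of the queries that have no such rewriting. The obvious candidates are the P-complete ones.

**Example 1.** The following EL axiom says that a device is up whenever one of its power sources and one of its uplinks are up:
$$\mathtt{Power}(x,y)\wedge \mathtt{Up}(y)\wedge \mathtt{Uplink}(x,z)\wedge \mathtt{Up}(z)\to \mathtt{Up}(x).$$
Deciding whether this axiom and a fact set entail $\mathtt{Up}(\mathit{srv})$ is P-complete, and the query has no rewriting into linear Datalog [16]. In particular, it is not a union of conjunctive two-way regular path queries (UC2RPQ), the target language of [5].

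However, GQL as formalised in [9] is larger than its navigational core. A variable below a repetition is bound to a list, lists can be unnested, and conditions may contain subqueries and order comparisons. Together, these features allow quantification over sets of nodes.

**Example 2.** The query of Example 1 is equivalent to the following GQL query, whose abbreviations are explained in Sections 3 and 4.

```
MATCH ALL (r) FILTER r.id = srv AND NOT EXISTS {
  MATCH ALL SHORTEST (r) ( ((x) ((u)|()) hop (y)) WHERE next(x,y) ){1,∞} (r)
  FILTER closed(u) AND NOT (r ∈ u) }
```

The condition `next` forces the path to visit the whole connected component of `r`. At each node, the pattern `(u)|()` either records the node in the list `u` or skips it. This choice does not affect the length of the path, so every subset of the component occurs in a shortest match. The first-order condition `closed(u)` says that the subset contains the nodes of the component labelled `Up` and is closed under the axiom.

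**Contributions.** Throughout, GQL means the deterministic part of the language of [9], with the typing restrictions recalled in Section 2. We make no claim about the ISO text or about particular engines. A fact set is stored without preprocessing, and each node carries only its labels and its name. Names are linearly ordered, as IRIs are.

1. *Every Horn-ALCHI atomic query has a computable GQL rewriting* (Theorem 1, Sections 3 and 4). In this setting, the class of queries that [5] asks to characterise is empty.
2. *On connected fact sets, GQL captures the polynomial hierarchy PH* (Theorem 2, Section 5). Hence, for constant-free ontologies whose models are closed under disjoint unions, an atomic query is GQL-rewritable exactly when its data complexity is in PH. This includes all SHIQ atomic queries, over connected and disconnected data.
3. *Without order comparisons, an explicit EL query has no rewriting, even on trees* (Theorem 3, Section 6). This needs no complexity assumption, and holds in the presence of lists, path variables, negation, trails and shortest paths.

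Section 7 discusses related work and Section 8 concludes. The appendix contains the proofs omitted from the body.

## 2 Preliminaries

**Facts and Rules.** *Classes* and *roles* are unary and binary predicates. A *fact set* is a finite set of facts $A(c)$ and $R(c,d)$. As in [5], a (positive) Horn-ALCHI rule has one of the forms
$$A_1(x)\wedge\dots\wedge A_n(x)\to B(x),\quad R(x,y)\wedge A(y)\to B(x),\quad A(x)\wedge R(x,y)\to B(y),\tag{1}$$
$$A(x)\to\exists y.\,R(x,y)\wedge B(y),\quad R(x,y)\to S(x,y),\quad R(y,x)\to S(x,y),\tag{2}$$
where $n\ge0$. A *Horn-ALCHI (atomic) query* is a pair $\langle\mathcal R,A(a)\rangle$ with $\mathcal R$ a finite set of such rules. A fact set $\mathcal F$ satisfies it if $\mathcal R\cup\mathcal F$ entails $A(a)$. Two queries are *equivalent* if the same fact sets satisfy them.

**Proposition 1 ([5, Theorem 1], based on [7]).** *From a Horn-ALCHI query one can compute an equivalent one that has only rules of the forms (1).*

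For rules of the forms (1), entailment under the active domain semantics of [5] is simple. The fact $A(a)$ is entailed if and only if it lies in every fact set over the constants of $\mathcal F$ that includes $\mathcal F$ and is closed under $\mathcal R$.

**Property Graphs.** The graph $G_{\mathcal F}$ has one node for each constant $c$ of $\mathcal F$. This node has the labels $\{A\mid A(c)\in\mathcal F\}$ and a single property `id` with value $c$, its *name*. Each fact $R(c,d)$ yields an edge from $c$ to $d$ labelled $R$. Constants are strings, ordered lexicographically. Our rewritings are correct for every other linear order as well.

A *path* may traverse edges in either direction and may repeat nodes and edges. A *component* of $\mathcal F$ consists of the facts over one connected component of $G_{\mathcal F}$, ignoring directions. A fact set is *connected* if it has exactly one component.

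**GQL Syntax.** Patterns π, expressions χ, conditions θ, modes ρ and queries Q are given by the following grammar. Variables in node and edge patterns are optional, and $0\le n\le m\le\infty$ with $n$ finite.

```
π ::= (x) | -[x]-> | <-[x]- | π π | (π|π) | π WHERE θ | π{n,m}
χ ::= x | x.id | c
θ ::= χ = χ | χ < χ | χ IS NULL | x:ℓ | EXISTS{Q} | θ AND θ | θ OR θ | NOT θ
ρ ::= ALL [SHORTEST] [TRAIL | ACYCLIC]
Q ::= MATCH ρ [x =] π | LET x = χ | FOR x IN y | FILTER θ
    | RETURN χ AS x, ..., χ AS x | Q Q | Q UNION Q | Q INTERSECT Q | Q EXCEPT Q
```

Up to abbreviations, this is the language of [9] over the single graph $G_{\mathcal F}$, without the nondeterministic mode `ANY`. We omit the final `RETURN` of a query when only emptiness matters.

**GQL Semantics.** A *value* is a node, an edge, a constant, null, a path, or a finite list of values. A *binding* maps finitely many variables to values. A *match* of a pattern is a pair of a path and a binding.

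- A node pattern matches a one-node path, and an edge pattern matches one edge in the given direction.
- A concatenation joins two matches whose paths meet and whose bindings agree on shared variables.
- A union takes a match of either side and binds the missing variables to null.
- The pattern `π WHERE θ` keeps the matches of π on whose binding θ is true.
- The pattern `π{n,m}` concatenates $i$ matches of π, where $n\le i\le m$, and binds each variable to the list of its $i$ values. Nested repetitions yield nested lists.

The mode first discards matches whose path repeats an edge (`TRAIL`) or a node (`ACYCLIC`). Under `SHORTEST`, it then keeps, for each pair of endpoints, all remaining matches of minimum length. We call the surviving matches *selected*.

A query maps *tables*, which are finite sets of bindings, to tables. `MATCH` joins the table with the selected matches, optionally naming the path. `LET` adds a variable, and `FOR x IN y` extends a binding once for each element of the list $y$. `FILTER` keeps the bindings on which its condition is true, `RETURN` projects and renames, and juxtaposition is composition. The set operations evaluate both arguments on the input table.

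Conditions are three-valued: comparisons with null are unknown, and so is `<` on anything but constants. The condition `EXISTS{Q}` is true on $\mu$ if $Q(\{\mu\})\neq\emptyset$, and false otherwise. A fact set $\mathcal F$ *satisfies* $Q$ if `EXISTS{Q}` is true in $G_{\mathcal F}$ on the empty binding.

A *group variable* of a pattern is one that the pattern binds below a repetition. We impose the usual restrictions (cf. [9,10]).

- **(W1)** A repeated pattern matches only paths with at least one edge.
- **(W2)** An unbounded repetition requires `SHORTEST`, `TRAIL` or `ACYCLIC`.
- **(W3)** The two sides of a concatenation share no group variable. In `π WHERE θ`, the condition has access only to the non-group variables of π.

A query is *flat* if none of its patterns has a repetition below another repetition, where the patterns of subqueries count as separate patterns. It is *order-free* if it does not use `<`.

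**Abbreviations.** We write first-order formulas over nodes as conditions, using the following definitions. Auxiliary variables are fresh in each use of an abbreviation.

```
∃x.θ   := EXISTS{MATCH ALL (x) FILTER θ}              A(x)  := x:A
R(x,y) := EXISTS{MATCH ALL (x)-[e]->(y) FILTER e:R}   x = y := x.id = y.id
⟨π⟩    := EXISTS{MATCH ALL SHORTEST π}                x < y := x.id < y.id
x ∈ u  := EXISTS{FOR z IN u FILTER z.id = x.id}       π*    := π{0,∞}
edge   := (-[]-> | <-[]-)          hop := (edge | edge edge | edge edge edge)
```

These conditions are two-valued when their node arguments are bound to nodes.

## 3 From Ordered Names to Tours

We first define a cyclic order on each component in which consecutive nodes are at distance at most three. Sekanina [18] proved that every connected graph has such an order. We show that the standard construction from a spanning tree can be expressed in GQL.

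**Definition 1.** We define the following conditions and the pattern `up`.

```
conn(x,y)   := ⟨(x) edge* (y)⟩
root(x)     := ¬∃y.(conn(x,y) ∧ y < x)
closer(x,y) := ¬root(x) ∧ ∃r.(root(r) ∧ ⟨(x) edge (y) edge* (r)⟩)
par(x,y)    := closer(x,y) ∧ ¬∃z.(closer(x,z) ∧ z < y)
up          := ((x) edge (y)) WHERE par(x,y)
anc(y,x)    := ⟨(x) up* (y)⟩
even(x)     := ∃r.(root(r) ∧ ⟨(x) (up up)* (r)⟩)
before(x,y) := x ≠ y ∧ [ (anc(x,y) ∧ even(x)) ∨ (anc(y,x) ∧ ¬even(y)) ∨
   ∃x',y',z.(anc(x',x) ∧ anc(y',y) ∧ par(x',z) ∧ par(y',z) ∧ x' < y') ]
next(x,y)   := (before(x,y) ∧ ¬∃z.(before(x,z) ∧ before(z,y))) ∨
               (conn(x,y) ∧ root(y) ∧ ¬∃z.before(x,z))
```

**Lemma 1.** *The condition `next` relates only nodes of the same component. On a component with at least two nodes, it defines a single cycle through all nodes, and consecutive nodes are joined by a match of `hop`.*

*Proof.* In each component, `root` holds exactly at the node $r$ with the least name. For $x\ne r$, the condition `closer(x,y)` says that $y$ is the second node of a shortest path from $x$ to $r$. Hence `par` is the child-parent relation of a spanning tree rooted at $r$. The condition `anc` is its reflexive ancestor relation, and `even` holds at the nodes of even depth.

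For a node $v$ with children $c_1<\dots<c_m$, define the sequence
$$\ell(v)=\begin{cases}v\,\ell(c_1)\cdots\ell(c_m)&\text{if $v$ has even depth,}\\ \ell(c_1)\cdots\ell(c_m)\,v&\text{otherwise.}\end{cases}$$
Then `before` is the order of $\ell(r)$, and `next` is its cyclic successor relation.

One end of $\ell(v)$ is $v$. Since the children of $v$ have the opposite parity, the other end is $v$ or a child of $v$. At the junction of $\ell(c_i)$ and $\ell(c_{i+1})$, one of the two entries is $c_i$ or $c_{i+1}$ itself, because these nodes have equal parity. The two entries are therefore at distance at most three. The entry next to $v$ in $\ell(v)$ is at distance at most two from $v$. Finally, the last entry of $\ell(r)$ is a child of its first entry $r$. ∎

## 4 From Horn-ALCHI Queries to GQL Queries

We now follow the tour and make a free choice at every node. This section needs only $S_1$ below, and the nested patterns are used in Section 5.

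**Definition 2.** The *sweep patterns* for a variable $u$ are as follows, with fresh $s,x,y$ at each level.

```
S_0     := ((u) | ())
S_{k+1} := (s) ( ((x) S_k hop (y)) WHERE next(x,y) ){1,∞} (s)
```

These patterns satisfy (W1) and (W3). For $k\ge1$, a match of $S_k$ binds $u$ to a list nested $k$ deep. Its *rows* are the lists reached by unnesting $k-1$ times. The *content* of a row is the set of nodes in it.

**Lemma 2.** *Let $C$ be the node set of a component, with $|C|=n\ge2$. Let $v\in C$, $k\ge1$, and $Z_1,\dots,Z_m\subseteq C$ with $m\le n^{k-1}$. Then some shortest match of $S_k$ from $v$ to $v$ has rows with contents $Z_1,\dots,Z_m$, and all its other rows have empty content.*

*Proof.* By Lemma 1 and induction on $j$, the pattern $S_j$ has a match from every node of $C$ to itself, obtained by going round the tour once.

In any match of $S_{j+1}$, the iterations follow `next` from $s$ back to $s$, so every node of $C$ starts an iteration. A match of $S_k$ thus contains at least $n^{k-1}$ matches of $S_1$, one per row. Each of them uses $S_0$ at every node of $C$.

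Fix a shortest match from $v$ to $v$. Both branches of $S_0$ match the same one-node path, and no condition mentions $u$. We may therefore change the branch at each use of $S_0$ independently, and still have a match with the same path. This lets us prescribe the content of every row. ∎

We view a component as a finite structure over its constants. Formulas may use classes, roles, equality, and atoms $x=c$ with $c$ a constant. Such an atom is false everywhere if $c$ is absent. When measuring size, each variable counts as one symbol.

**Lemma 3.** *From a monadic second-order sentence $\varphi$ one can compute a flat condition $\varphi^*(r)$ of size $O(|\varphi|)$ that is true at a node exactly when its component satisfies $\varphi$.*

*Proof.* Write $\forall X$ as $\neg\exists X\neg$, relativise first-order quantifiers to `conn(r,·)`, and replace $x=c$ by `x.id = c`.

Suppose first that the component has at least two nodes. Choose a fresh $u$ for each set variable $X$, replace $X(x)$ by `x ∈ u`, and replace $\exists X.\psi$ by

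```
EXISTS{MATCH ALL SHORTEST (r) S_1 FILTER ψ'}
```

where ψ′ is the translation of $\psi$. By Lemma 2 with $k=1$, the content of $u$ ranges over exactly the subsets of the component. Correctness follows by induction on the formula.

If the component has one node, a relation on it is either empty or full. We then replace $\exists X.\psi$ by `EXISTS{MATCH ALL (r) S_0 FILTER ψ'}`, and each atom over $X$ by `NOT u IS NULL`.

The condition $\varphi^*(r)$ chooses between the two translations by testing `∃y.(conn(r,y) ∧ y ≠ r)`. All abbreviations have constant size and are flat. ∎

**Theorem 1.** *From every Horn-ALCHI query one can compute an equivalent flat GQL query. It uses lists and `<`, but no `TRAIL`, `ACYCLIC` or path variables. Its size is linear in that of the query produced by Proposition 1.*

*Proof.* By Proposition 1, consider a query $\langle\mathcal R,A(a)\rangle$ with rules of the forms (1). Introduce a set variable $X_B$ for each class $B$ in the query. Let $\mathcal R[\vec X]$ be the conjunction of the universally closed rules, with each $B$ replaced by $X_B$. Put
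$$\varphi=\forall\vec X.\Big(\mathcal R[\vec X]\wedge\bigwedge\nolimits_B\forall x.\big(B(x)\to X_B(x)\big)\;\to\;\exists x.\big(x=a\wedge X_A(x)\big)\Big).$$
This sentence states the description of entailment given after Proposition 1.

Each rule application involves a single constant or two adjacent ones. Hence $A(a)$ is entailed if and only if $a$ occurs in the fact set and its component satisfies $\varphi$. By Lemma 3, the required query is `MATCH ALL (r) FILTER r.id = a AND φ*(r)`. ∎

## 5 From the Polynomial Hierarchy to GQL Queries and Back

Nested sweeps allow quantification over relations of any arity.

**Lemma 4.** *From a second-order sentence $\varphi$ one can compute a condition $\varphi^*(r)$, without `TRAIL` or `ACYCLIC`, that is true at a node exactly when its component satisfies $\varphi$.*

*Proof.* We extend the proof of Lemma 3 to a variable $X$ of arity $k$. The case of one node is unchanged, so let the component have $n\ge2$ nodes.

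Every $k$-tuple of nodes can be written uniquely as $(z_{f(1)},\dots,z_{f(k)})$, where $z_1<\dots<z_j$ and $f\colon\{1,\dots,k\}\to\{1,\dots,j\}$ is onto. Call $f$ the *shape* of the tuple. Having shape $f$ is expressed by a Boolean combination $\mathit{shape}_f(\vec x)$ of order comparisons. A tuple is determined by its shape and its set of entries. A $k$-ary relation is therefore given by one family of at most $n^k$ non-empty sets for each shape.

Take a fresh variable $u_f$ for each shape $f$. Translate $\exists X.\psi$ into an `EXISTS` whose body has one clause `MATCH ALL SHORTEST (r) S_{k+1}` for each $u_f$, followed by `FILTER ψ'`. Translate $X(x_1,\dots,x_k)$ into the disjunction, over all $f$, of

```
shape_f(x_1,...,x_k) ∧ EXISTS{ FOR w_k IN u_f  ...  FOR w_1 IN w_2
                               FILTER ∀z.(z ∈ w_1 ↔ z = x_1 ∨ ... ∨ z = x_k) }
```

The second conjunct says that some row of $u_f$ has content $\{x_1,\dots,x_k\}$. Every choice of matches thus defines a $k$-ary relation on the component. By Lemma 2 every such relation is obtained, since rows with empty content contribute no tuple. ∎

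**Lemma 5.** *For every GQL query, the set of fact sets that satisfy it is in PH.*

The proof, in Appendix A, shows that all values arising during evaluation have polynomial size.

A set of fact sets is *generic* if, for some finite set $K$ of constants, it is closed under all permutations of the constants that fix $K$ pointwise.

**Theorem 2.** *Let $\Sigma$ be a finite set of classes and roles, and let $\mathcal P$ be a generic set of connected fact sets over $\Sigma$. The following are equivalent.*

1. *$\mathcal P$ is in PH.*
2. *Some GQL query without `TRAIL` or `ACYCLIC` is satisfied by a fact set over $\Sigma$ exactly when one of its components is in $\mathcal P$.*
3. *Some GQL query is satisfied by a connected fact set over $\Sigma$ exactly when it is in $\mathcal P$.*

*Proof.* Item 2 implies Item 3, and Item 3 implies Item 1 by Lemma 5.

Assume Item 1, and let $K$ witness genericity. View the members of $\mathcal P$ as structures over $\Sigma$ with an additional unary predicate $x=c$ for each $c\in K$. By genericity, membership in $\mathcal P$ depends only on the isomorphism type of this structure. An isomorphism-closed class of finite structures in PH is definable by a second-order sentence $\varphi$ [19]. By Lemma 4, the query `FILTER ∃r.φ*(r)` witnesses Item 2. ∎

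This determines rewritability well beyond Horn ontologies. In the next statement, entailment is that of standard first-order logic.

**Corollary 1.** *Let $\mathcal O$ be a finite set of relational, constant-free first-order sentences whose models are closed under disjoint unions. Over the fact sets of a finite signature $\Sigma$, the query $\langle\mathcal O,A(a)\rangle$ is equivalent to a GQL query if and only if its data complexity is in PH.*

*Proof.* One direction is Lemma 5. For the other, we claim that a non-empty fact set satisfies the query if and only if one of its components does.

The "if" part holds by monotonicity. Conversely, suppose that each component has a model of $\mathcal O$ in which $A(a)$ fails. Take the disjoint union of these models. Interpret each constant in the model of its own component, and interpret $a$ as in the first model if it does not occur in the data. This is a model of $\mathcal O$ and the whole fact set in which $A(a)$ fails.

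Now apply Item 2 of Theorem 2 to the connected fact sets that satisfy the query. If the empty fact set satisfies it too, add the disjunct `¬∃x.x = x`. ∎

SHIQ ontologies meet this hypothesis, and their atomic queries have coNP data complexity [13]. All these queries are therefore GQL-rewritable.

*Remark 1.* Connectedness matters in Theorem 2. On fact sets without role facts, all paths are single nodes and all lists are empty. GQL then has only the power of first-order logic with order, and cannot express parity.

## 6 A Horn-ALCHI Query without an Order-Free Rewriting

A Horn-ALCHI query does not depend on the order of names, so one might hope to eliminate `<` from Theorem 1. Data complexity does not exclude this, since order-free queries with `TRAIL` can be NP-hard [8]. We show that it is nevertheless impossible.

**Definition 3.** For $i\in\mathbb Z_7$, let $L_i=\{i,i+1,i+3\}$. The *Fano query* is $\langle\mathcal R,A_0(a)\rangle$, where $\mathcal R$ contains, for each $i\in\mathbb Z_7$, the rules
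$$R(x,y)\wedge A_i(y)\to B_i(x)\qquad\text{and}\qquad\bigwedge\nolimits_{j\in L_i}B_j(x)\to A_i(x).$$

These rules belong to EL. The sets $L_i$ are the seven lines of the Fano plane, and any two of them share exactly one point. Hence the only lines contained in $L_i\cup L_j$ are $L_i$ and $L_j$. For $V\subseteq\mathbb Z_7$, write $L(V)=\bigcup_{i\in V}L_i$.

**Definition 4.** A *kind* of height $H$ consists of a sort, a set $V\subseteq\mathbb Z_7$ of *colours*, and optionally, if $H>0$, a *special kind* $\sigma$ of height $H-1$. There are three sorts.

- *Pure:* $|V|=1$ and there is no special kind.
- *Mixed:* $1\le|V|\le2$. If $\sigma$ is present, it is mixed and its colours lie in $L(V)$.
- *Void:* $V=\emptyset$. If $\sigma$ is present, it is pure or mixed.

A void kind without a special kind is *plain*.

For $1\le\kappa\le\omega$, the tree $T^\kappa(\tau)$ has a root of kind $\tau$. A node of height $H>0$ with colours $V$ has the following children, all of height $H-1$:

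- $\kappa$ children of each void kind;
- $\kappa$ pure children of colour $j$, for each $j\in L(V)$;
- one child of its special kind, if it has one.

A *$d$-tree* is a tree $T^{2^d}(\tau)$ with $\tau$ of height $d$, read as a fact set. It has $R$-edges from parents to children, and each node of height $0$ is labelled $A_i$ for each of its colours $i$. The root is named $a$.

**Lemma 6.** *In a $d$-tree, $A_i(v)$ is entailed if and only if $i$ is a colour of $v$.*

*Proof.* We use induction on the height, the case of height $0$ being immediate. Otherwise, $B_j(v)$ is entailed exactly when $j$ is a colour of a child of $v$. If $v$ is pure or mixed with colours $V$, these $j$ form the set $L(V)$, which contains $L_i$ exactly when $i\in V$. If $v$ is void, there are at most two such $j$, and they contain no line. ∎

**Theorem 3.** *No order-free GQL query is equivalent to the Fano query, even over tree-shaped fact sets.*

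*Proof (Sketch).* We show that a fixed order-free query cannot observe the kinds of nodes above a height polylogarithmic in $d$. A set of $s$ nodes can be moved into a void subtree while preserving its kinds up to height $h$, provided that about $\log s$ further levels are available. It therefore suffices to bound the lengths of all selected paths quasi-polynomially in $d$.

This is immediate for trails. For shortest paths, we cut a long path at two positions that look alike and glue the ends together, and the mixed kinds provide room for the glued path. It follows that the query does not distinguish a pure $d$-tree from a plain one, contradicting Lemma 6. Appendix B gives the full proof. ∎

## 7 Related Work

Earlier rewritings into GQL restrict the ontology and target navigational fragments. They cover quasi-linear extensions of EL [14], a stratified fragment of ELI [2], a variant of DL-Lite with navigational queries [15], and Horn-ALCHI queries with stratified DL automata [5]. Theorem 1 needs no condition on the Horn-ALCHI rules, but it uses a larger part of GQL and gives up the NL bound of those fragments. Lutz and Sabellek [16] characterise the EL queries that are rewritable into linear Datalog. Expressing certain answers by universal set quantifiers, as we do, is standard [3].

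Figueira, Lin and Peterfreund [8] translate GQL without list-valued or path-valued variables into logic. They obtain an NL upper bound without path modes and a PH upper bound with them, sharpened to $\mathrm{P}^{\mathrm{NP}[\log]}$ in the revised version. By Theorem 2, no fixed level of PH contains the language with lists unless PH collapses. Core GQL, which has no lists, misses some linear Datalog queries [11], and extensions that construct graphs reach all of NL [1,17]. Gheerbrant, Libkin and Rogova [12] show that list processing with `reduce` in Cypher yields NP-hard queries. A hardness proof may choose its input graphs, whereas a rewriting must work on every graph. The tour of Section 3 provides this uniformity.

Theorem 3 is in the tradition of separating tree-walking automata and monadic transitive closure logic from regular tree languages [4,6], and shares with those results the idea of rerouting walks through subtrees. They do not apply directly, because order-free GQL can quantify over lists and select paths by length.

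## 8 Conclusions and Future Work

With lists and ordered names, GQL expresses every Horn-ALCHI atomic query, and on connected data it captures PH. Without order comparisons, it already fails to express an EL query.

The rewritings of Theorem 1 enumerate exponentially many bindings if evaluated literally, although they define polynomial-time queries. Sufficient conditions such as that of [5] therefore remain useful for efficient evaluation. It would be interesting to find a syntactic fragment of GQL that contains our rewritings and can be evaluated in polynomial time. We have also not classified the Horn-ALCHI queries that admit order-free rewritings.

## A Proofs of Section 5

Fix a graph. Two matches of a pattern are *similar* if they have the same endpoints and agree on the non-group variables. Let $\mathrm{len}(\pi)$ be the least $\ell$ such that every match of π is similar to one of length at most $\ell$. Let $E_\pi$ be the set of endpoint pairs of matches of π, and let $\mathrm{diam}(\pi)$ be the largest finite distance in the directed graph $E_\pi$.

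**Lemma 7.** *Node and edge patterns have $\mathrm{len}\le1$. Moreover:*

- $\mathrm{len}(\pi_1\pi_2)\le\mathrm{len}(\pi_1)+\mathrm{len}(\pi_2)$;
- $\mathrm{len}(\pi_1|\pi_2)\le\max(\mathrm{len}(\pi_1),\mathrm{len}(\pi_2))$;
- $\mathrm{len}(\pi\ \mathtt{WHERE}\ \theta)\le\mathrm{len}(\pi)$;
- $\mathrm{len}(\pi\{n,m\})\le(n+\mathrm{diam}(\pi))\cdot\mathrm{len}(\pi)$.

*Proof.* In the first three cases, replace the constituent matches by short similar ones. By (W3), this affects neither joins nor conditions.

For a repetition, similarity concerns only the endpoints. Keep the endpoint pairs of the first $n$ iterations, and replace the remaining ones by a shortest $E_\pi$-path. This does not increase the number of iterations. Then realise each pair by a match of length at most $\mathrm{len}(\pi)$. ∎

We next restate the semantics in a form that both appendices use. A *table family* $\mathcal T$ assigns a table $\mathcal T(\mu)$ to each graph and binding $\mu$. Write $Q\mathcal T$ for the family $\mu\mapsto Q(\mathcal T(\mu))$, and let $\mathcal T_0(\mu)=\{\mu\}$.

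- **(S1)** A match is selected if it passes the `TRAIL` or `ACYCLIC` test, when present, and, under `SHORTEST`, no shorter match with the same endpoints passes that test.
- **(S2)** For a `MATCH` clause $Q$, we have $\nu\in Q\mathcal T(\mu)$ exactly when $\nu$ is the join of some $\nu'\in\mathcal T(\mu)$ with some selected match.
- **(S3)** For any other clause $Q$, we have $\nu\in Q\mathcal T(\mu)$ exactly when the clause produces $\nu$ from some $\nu'\in\mathcal T(\mu)$.
- **(S4)** Set operations are Boolean combinations of membership statements, and $(Q_1\,Q_2)\mathcal T=Q_2(Q_1\mathcal T)$.
- **(S5)** `EXISTS{Q}` is true on $\mu$ exactly when there is some $\nu\in Q\mathcal T_0(\mu)$.

*Proof of Lemma 5.* Every diameter is at most the number of nodes. By Lemma 7, $\mathrm{len}(\pi)$ is thus polynomially bounded for fixed π, and so is the length of the paths selected by `ALL SHORTEST`. Trails and acyclic paths have at most linear length. By (W2), paths selected by plain `ALL` have bounded length.

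By (W1), the derivation of a match with path length $\ell$ uses each occurrence of a subpattern at most $\ell+1$ times. Hence this derivation and its binding have size polynomial in $\ell$ and the size of the graph.

We now prove three statements by simultaneous induction on the syntax.

(a) The truth value of a condition on a binding can be decided in PH.

(b) Being a match of a pattern can be decided in PH.

(c) Suppose that membership in $\mathcal T(\mu)$ is in PH, and that its members have size polynomial in the sizes of the graph and $\mu$. Then the same holds for $Q\mathcal T$.

For (b), guess the derivation and check its conditions with an oracle for (a). For (a) and (c), atomic conditions and operations on single bindings take polynomial time. All quantifiers in (S1)–(S5) range over objects of polynomial size, and PH is closed under such quantifiers and under Boolean operations. Applying (a) to `EXISTS{Q}` and the empty binding proves the lemma. ∎

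## B Proofs of Section 6

Every node counts as its own ancestor. A *prefix* of a tree is a non-empty set of nodes closed under ancestors. An *$h$-embedding* of a prefix into a tree of the same height is an injective map that preserves the root, the parent function, and the kinds of all nodes of height at most $h$. Its image is a prefix, and its inverse is again an $h$-embedding. We repeatedly use the fact that the subtree below a node is determined, up to a kind-preserving isomorphism, by the kind of that node.

### B.1 Moving Small Prefixes

**Lemma 8.** *Let $\tau$ have height at least $h+t$, and let $\kappa\ge2^t$. Every prefix $X$ of $T^\kappa(\tau)$ with $|X|<2^t$ has an $h$-embedding into $T^\kappa(\tau')$ for some void $\tau'$ of the same height.*

*Proof.* We use induction on $t$, the case $t=0$ being vacuous. For $t\ge1$, the root has height greater than $h$, so its kind may change.

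At most one child of the root has $2^{t-1}$ or more nodes of $X$ in its subtree. Keep that subtree unchanged, and make its kind the special kind of $\tau'$ if it is not void. By induction, the part of $X$ in the subtree of any other child embeds into a void tree. The root of $T^\kappa(\tau')$ has enough children of each void kind to place these parts in distinct subtrees. ∎

**Lemma 9.** *Let $T,T'$ be $d$-trees, and let $X\subseteq Y$ be prefixes of $T$ with $|Y|<2^t\le2^d$. Every $(h+t)$-embedding $f$ of $X$ into $T'$ extends to an $h$-embedding of $Y$ into $T'$.*

*Proof.* For each $v\in X$, we treat the children $w\in Y\setminus X$ of $v$, together with the part of $Y$ below them.

If $v$ has height at most $h+t$, then $v$ and $f(v)$ have the same kind, and $f$ preserves the kinds of the children of $v$ in $X$. The remaining children of $v$ and of $f(v)$ can thus be paired by kind, and we copy their subtrees.

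Otherwise, each such $w$ has height at least $h+t$. By Lemma 8, the part of $Y$ rooted at $w$ has an $h$-embedding into a void tree. The node $f(v)$ has $2^d>|Y|$ children of that kind, so we can use one that is still unoccupied. ∎

### B.2 Shortening Walks

The *$h$-view* of a node consists of its height and the sequence of kinds of its ancestors of height at most $h$. There are $2^{O(H+1)}$ kinds of height $H$. Hence the number $M_h$ of $h$-views in trees of height at most $d$ satisfies
$$M_h\le d+2^{O((h+1)^2)}.\tag{3}$$

The *$h$-profile* of a pair of nodes consists of their two $h$-views and the height of their lowest common ancestor. Every $h$-embedding preserves $h$-profiles. Conversely, if two pairs in a tree have the same $h$-profile, then some $h$-embedding of the ancestors of the first pair maps it to the second.

Fix $h$ and a set $P$ of $h$-profiles. A *walk* in a tree $T^\omega(\tau)$ of height at least $h$ is a non-empty finite sequence of nodes whose consecutive pairs have profiles in $P$. A walk is *voidable* if some void tree $T^\omega(\tau')$ of the same height contains a walk with the same first $h$-view and the same last $h$-view.

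In a tree of height greater than $h$, a walk splits into occurrences of the root and *segments*. A segment is a maximal stretch inside the subtree of one child, and is itself a walk in that subtree. We use the following observation.

**(∗)** *Suppose that all segments of a walk are voidable, except possibly those in the subtree of one child. Then the walk is voidable.*

To see this, take a void root, whose special kind is that of the exceptional child if this child is not void. Keep the segments of the exceptional child together in one child of that kind. Replace each other segment by a walk in a void child of its own, and map the root to the root. Consecutive nodes from different pieces keep their views, and their lowest common ancestor is the root both before and after the change. Their profile is therefore unchanged.

In a pure tree, call a node a *core node* if all its ancestors of height at least $h$ are pure.

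**Lemma 10.** *Consider a walk in a pure tree $T^\omega(\tau)$ of height $H\ge h+s$. If its core nodes have fewer than $2^s$ distinct $h$-views, then it is voidable.*

*Proof.* We use induction on $s$.

For $s=0$, the walk has no core nodes. Each of its nodes therefore has a highest non-pure ancestor $z$, of height at least $h$. The parent of $z$ is pure, so $z$ is void. The proper ancestors of these nodes $z$ form a prefix whose nodes have height greater than $h$. Map this prefix injectively to plain nodes of the plain tree of height $H$. Map each $z$, with its subtree, to a separate child of the same kind below the image of its parent. This is an $h$-embedding, so the walk is voidable.

Let $s\ge1$. Call a segment *heavy* if it lies below a pure child and its core nodes have at least $2^{s-1}$ views. Any other segment lies in a void subtree or satisfies the induction hypothesis, so it is voidable. If at most one segment is heavy, we conclude by (∗).

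Otherwise, let $\alpha$ and $\beta$ be the first and the last heavy segments. They contain core nodes $x$ and $y$, respectively, with the same view. Let $e$ be the maximum of $h$ and the common height of $x$ and $y$. For $e\le\ell<H$, let $x_\ell$ and $y_\ell$ be their ancestors of height $\ell$. These are pure, say with colours $i_\ell$ and $j_\ell$.

We choose a tree $U=T^\omega(\upsilon)$ of height $H-1$ with a branch $z_{H-1},\dots,z_e$ starting at its root, as follows.

- For $\ell>h$, the node $z_\ell$ is mixed with colours $\{i_\ell,j_\ell\}$. If the next node on the branch exists and is mixed, it is the special child of $z_\ell$. Otherwise $z_\ell$ has no special child.
- If $e=h$, then $x_h$ and $y_h$ have the same pure kind, because $x$ and $y$ have the same view. We let $z_h$ have this kind.

Definition 4 permits these choices, since $i_{\ell-1}\in L_{i_\ell}$ and $j_{\ell-1}\in L_{j_\ell}$.

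For $\ell>h$, the node $z_\ell$ has infinitely many children of each kind that occurs among the children of $x_\ell$ or $y_\ell$. Hence the subtrees of $x_{H-1}$ and $y_{H-1}$ have $h$-embeddings $f$ and $f'$ into $U$ with $f(x_\ell)=z_\ell=f'(y_\ell)$ for all $\ell$.

We can ensure that $f(x)=f'(y)$. If $x$ has height at least $h$, both nodes equal $z_e$. Otherwise the branches from $x_h$ to $x$ and from $y_h$ to $y$ carry the same kinds, and we send them to the same branch below $z_h$.

Apply $f$ to $\alpha$ up to $x$, and continue with $f'$ applied to $\beta$ after $y$. This is a walk in $U$ with the first view of $\alpha$ and the last view of $\beta$. Substitute it for the whole stretch from $\alpha$ to $\beta$. All remaining segments are voidable. The construction for (∗), with $\upsilon$ as the special kind, now yields the required walk. ∎

**Lemma 11.** *Let $h\le d$, let $t$ be least with $2^t>M_h$, and put $g=h+t+1$ and $N=(2d+1)M_g$. Assume that $N\le2^d$. Let $E$ be a binary relation on the nodes of a $d$-tree $T$ such that membership in $E$ depends only on the $h$-profile. Then every finite distance in $E$ is less than $N$.*

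*Proof.* Let $P$ be the set of profiles of pairs in $E$. Regard $T=T^{2^d}(\tau)$ as a prefix of $T^\omega(\tau)$. An $E$-path from $u$ to $v$ is then a walk in $T^\omega(\tau)$. Let $Y$ be the set of ancestors of $u$ and $v$, so that $|Y|\le2d+1$.

*Step 1: if $g\le d$, every walk in a tree of height $g$ is voidable.* For void trees this is trivial, and for pure trees it follows from Lemma 10. In a mixed tree, Lemma 10 applies to the segments below pure children, which have height $h+t$. Only the segments below the special child may fail to be voidable, so (∗) applies.

*Step 2: moving the walk.* Let $W$ be the set of nodes all of whose ancestors outside $Y$ of height greater than $g$ are plain. We move the walk into $W$ in rounds $H=g,\dots,d-1$.

In round $H$, consider each maximal stretch of the walk inside the subtree of a node $w\notin Y$ of height $H$. Replace it by a walk with the same first and last $h$-views, placed in the subtree of a sibling $w'$ of $w$. We choose $w'$ so that its subtree is not yet visited. The profiles of the steps entering and leaving the stretch are unchanged, and so are the endpoints $u,v\in Y$.

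For $H=g$, Step 1 lets us choose $w'$ void. For $H>g$, the preceding round ensures that the stretch enters only void children of $w$. We can thus choose $w'$ plain, and copy the subtrees of those children below $w'$. After the last round, the walk lies in $W$.

*Step 3: removing repetitions.* Take a shortest walk from $u$ to $v$ inside $W$. Suppose that a node $x$ and a later node $y$ on it have the same lowest ancestor in $Y$ and the same $g$-view. The branches from that ancestor to $x$ and to $y$ then carry the same kinds. So some kind-preserving automorphism of $T^\omega(\tau)$ fixes $Y$ pointwise and maps $y$ to $x$.

This automorphism preserves $W$ and all profiles. Following the walk up to $x$, and continuing with the image of the part after $y$, gives a shorter walk to $v$ inside $W$. This is a contradiction, so the walk has at most $N$ nodes.

*Step 4: returning to $T$.* Among the ancestors of the nodes of this walk, each node has at most $N\le2^d$ children. These ancestors can therefore be mapped into $T$ by a kind-preserving embedding that fixes $Y$. The image of the walk is an $E$-path from $u$ to $v$ with at most $N$ nodes. ∎

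### B.3 Invariance of Order-Free Queries

Fix an order-free query $Q_0$. From now on, the non-root nodes of $d$-trees have names that do not occur in $Q_0$. We consider only values whose constants occur in $Q_0$ or are names in the tree at hand.

The *hull* of a tuple of values and bindings is the least prefix containing every node that occurs in it. A node may occur directly, as an endpoint of an edge, or through its name, also inside lists and paths. An embedding $f$ of the hull acts on the tuple by replacing nodes, edges and names. This action is injective and fixes the constants of $Q_0$.

A function of $d$ is *polylogarithmic* if it is eventually at most $(\log d)^c$ for some $c$. It is *quasi-polynomial* if it is eventually at most $2^{(\log d)^c}$ for some $c$.

**Definition 5.** A property of tuples in $d$-trees is *tame* if for every quasi-polynomial $s$ there is a polylogarithmic $h$ such that the following holds for all large $d$. Let $T,T'$ be $d$-trees, let $\alpha$ be a tuple in $T$ whose hull has at most $s(d)$ nodes, and let $f$ be an $h(d)$-embedding of this hull into $T'$. Then $\alpha$ has the property in $T$ if and only if $f(\alpha)$ has it in $T'$.

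Tame properties are closed under Boolean operations and under adding unused arguments.

**Lemma 12.** *Let $\Phi(\alpha,\beta)$ be tame and let $s_0$ be quasi-polynomial. Suppose that whenever $\exists\beta.\Phi(\alpha,\beta)$ holds in a $d$-tree, some witness $\beta$ adds at most $s_0(d)$ nodes to the hull of $\alpha$. Then $\exists\beta.\Phi(\alpha,\beta)$ is tame.*

*Proof.* Given $s$, let $h$ be the bound that tameness of $\Phi$ provides for $s+s_0$. Let $t$ be least with $2^t>s+s_0$. Then $h+t$ is polylogarithmic, and $t\le d$ for large $d$.

By Lemma 9, an $(h+t)$-embedding of the hull of $\alpha$ extends to an $h$-embedding that also covers a small witness $\beta$. The image of $\beta$ is a witness for the image of $\alpha$. For the converse, apply the same argument to the inverse embedding. ∎

Call a table family $\mathcal T$ *good* if the property $\nu\in\mathcal T(\mu)$ is tame, and there is a quasi-polynomial bound on the number of nodes that any such $\nu$ adds to the hull of $\mu$. The family $\mathcal T_0$ is good.

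**Lemma 13.** *The following hold for the conditions, patterns and queries that occur in $Q_0$.*

*(a) For each condition and truth value, having that truth value is a tame property of bindings.*

*(b) Being a match of a pattern π is tame, and $\mathrm{len}(\pi)$ has a quasi-polynomial bound on $d$-trees.*

*(c) If $\mathcal T$ is good, then so is $Q\mathcal T$.*

*Proof.* We use simultaneous induction on the syntax.

(a) Every $0$-embedding preserves labels, equality of values, nullness and the constants of $Q_0$, and commutes with `.id`. This covers all atomic conditions, since `<` does not occur. Connectives preserve tameness. For `EXISTS`, apply (c) to $\mathcal T_0$, and then use (S5) and Lemma 12.

(b) Consider the derivation of a match of π. It evaluates conditions only on nodes and edges of the matched path, and on null. Choose $h$ large enough for the finitely many conditions in π, using (a). An $h$-embedding of the hull then maps this derivation to a derivation of the image. The same holds for the inverse embedding, so being a match is tame.

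By Lemma 7, the bound on $\mathrm{len}$ follows from the induction hypothesis, except that for $\pi=\pi'\{n,m\}$ we must also bound $\mathrm{diam}(\pi')$. Each pair in $E_{\pi'}$ is witnessed by a match of length at most $\mathrm{len}(\pi')$, whose hull has quasi-polynomial size. So $E_{\pi'}$ is tame by Lemma 12.

A pair of nodes has a hull of size at most $2d+1$. Hence, for large $d$, membership in $E_{\pi'}$ depends only on the $h$-profile, for some polylogarithmic $h$. By (3), the parameters $t$ and $g$ of Lemma 11 are polylogarithmic and $N$ is quasi-polynomial. In particular, $N\le2^d$ for large $d$. Lemma 11 then gives $\mathrm{diam}(\pi')<N$.

(c) Selected paths have quasi-polynomial length. Under `TRAIL` or `ACYCLIC` their length is at most $2d$, because the graph is a tree. Under `ALL SHORTEST` it is at most $\mathrm{len}(\pi)$, and under plain `ALL` it is bounded by (W2).

In (S1), if a shorter competing match exists, then a selected one does. Being selected is therefore tame by (b) and Lemma 12.

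In (S2) and (S3), the witnesses are members of $\mathcal T(\mu)$ and selected matches. They add quasi-polynomially many nodes to the hull, and the hull of the resulting binding lies within theirs. Joining, unnesting, evaluating expressions and projecting commute with embeddings, and filters are covered by (a). By Lemma 12, $Q\mathcal T$ is good for every clause $Q$. The cases in (S4) follow from the induction hypothesis. ∎

*Proof of Theorem 3.* Let $Q_0$ be order-free. By Lemma 13(c), (S5) and Lemma 12, satisfying $Q_0$ is a tame property of the empty tuple. The hull of this tuple consists of the root alone, and mapping one root to another is an $h$-embedding whenever $h<d$. So, for large $d$, either all $d$-trees satisfy $Q_0$ or none does.

By Lemma 6, the $d$-tree whose root is pure with colour $0$ satisfies the Fano query, and the $d$-tree whose root is plain does not. Hence $Q_0$ is not equivalent to the Fano query over trees. ∎
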